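\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{D_{KL}}
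\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Exact High-Dimensional Minimax Risk of Low-Rank Matrix- and Tensor-Variate Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the limiting minimax risk of logistic regression with Gaussian covariates and an $m_1\times m_2$ coefficient matrix of rank $r\ll\min\{m_1,m_2\}$, when the sample size $n$ is proportional to the degrees of freedom. The limit solves one scalar equation and has a sharp threshold. No estimator improves on the zero matrix until $n$ reaches $r\sqrt{m_1m_2}/\mu^2$, where $\mu$ is an explicit function of the signal strength. The result follows from a dimension-free reduction of logistic regression to Gaussian denoising, which also covers matrices of any rank and low-rank tensors. For rank-one tensors of every order the limit is again explicit. The reduction rests on the replica formula for the mutual information of generalized linear models. That formula was known for i.i.d.\ priors and some other special families, and we prove a form of it that holds for every prior on the sphere in every dimension.
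\end{abstract}

\section{Introduction}
Logistic regression (LR) describes how a binary response depends on a set of covariates. When each covariate is an array, such as an image or a multichannel recording \cite{hung}, the model reads
\begin{align}
\bbP(y_i=1\mid\bX_i)=F_0(\langle\bB,\bX_i\rangle),\qquad F_0(z)=\frac1{1+e^{-z}},\label{model}
\end{align}
with an unknown coefficient matrix $\bB\in\R^{m_1\times m_2}$. Requiring $\bB$ to have rank $r$ leaves about $r(m_1+m_2)$ free parameters.

Taki, Ghassemi, Sarwate and Bajwa \cite{taki21} asked for the fundamental error threshold of this model when $n\ll m_1m_2$ and $r\ll\min\{m_1,m_2\}$. They used Fano's inequality to give a lower bound proportional to $r(m_1+m_2)/n$, and bounds for several tensor formats followed \cite{taki23}. Such bounds address only the order of the risk. When $n$ is a constant multiple of the degrees of freedom, they have the same order as the risk of the zero matrix. They therefore cannot say whether anything can be learned, or how much. In this paper we answer both questions exactly.

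Two lines of earlier work are closest to ours. The first concerns minimax rates for vector LR with Gaussian covariates. Hsu and Mazumdar \cite{hsu} treat the direction of the coefficient, and Chardon, Lerasle and Mourtada \cite{chardon} analyze maximum likelihood. Chen and Mazumdar \cite{chen26} find the rate for the full vector in the regime where the maximum likelihood estimator exists. These results hold up to constant or logarithmic factors.

The second line computes exact Bayes risks for particular priors. Barbier, Krzakala, Macris, Miolane and Zdeborov\'a \cite{bkmmz} proved the replica formula for generalized linear models with i.i.d.\ coefficients and $n$ proportional to the dimension; see also \cite{rp} for the linear model. Extensions cover two-layer models \cite{gabrie}, very sparse priors \cite{luneau}, and matrix priors with $n$ proportional to the number of entries \cite{xu}. Reeves \cite{reeves} proposed that such formulas depend on a general input only through its behavior in Gaussian noise. For matrices of fixed rank with i.i.d.\ factors, Sch\"ulke, Schniter and Zdeborov\'a \cite{schulke} derived the Bayes risk by the non-rigorous replica method.

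We prove a replica formula for all priors on the sphere, with no relation between $n$ and the dimension. We then turn it into a frequentist statement, in which a single estimator is optimal on every orbit of a symmetric parameter set. Finally, we identify the least favorable low-rank matrices and evaluate their risk. To our knowledge, neither the general formula nor the resulting minimax risks were known.

\section{Model and Problem Formulation}
We write $\norm{\cdot}$ for the Euclidean or Frobenius norm and identify arrays with vectors in $\R^D$. The symbols $G$ and $\bg$ denote a standard Gaussian scalar and vector. Logarithms are natural.

We observe $n$ independent samples from \eqref{model}, in which $\bX_i$ has i.i.d.\ $\cN(0,\sigma^2)$ entries. The constants $\sigma,d>0$ are fixed. The minimax risk over a set $\cB$ is
\begin{align*}
\varepsilon_n^*(\cB)=\inf_{\widehat\bB}\sup_{\bB\in\cB}\E\norm{\widehat\bB-\bB}^2,
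\end{align*}
and our main example is $\cB_r=\{\bB\in\R^{m_1\times m_2}:\mathrm{rank}(\bB)\le r,\ \norm{\bB}\le d\}$.

The logistic function enters our results through the following quantities. Let $F_v(z)=\E F_0(z+\sqrt vG)$. For $\rho>0$ and $q\in[0,1]$, put
\begin{align}
I_v=\frac{(F_v')^2}{F_v(1-F_v)},\qquad J_\rho(q)=\rho^2\,\E I_{\rho^2(1-q)}(\rho\sqrt q\,G),\qquad \Psi_\rho(q)=\int_0^qJ_\rho .\label{J}
\end{align}
Then $J_\rho(0)=\mu(\rho)^2$, where $\mu(\rho)=\E[G\tanh(\rho G/2)]=2\rho\,\E F_0'(\rho G)$. The function $\mu(\rho)$ increases and $\mu(\rho)/\rho$ decreases.

The structure of the coefficient enters through a denoising problem. For a prior $\pi$ on the unit sphere of $\R^D$ and $\bt\sim\pi$, put
\begin{align*}
Q_\pi(S)=\E\big\|\E[\bt\mid\sqrt S\bt+\bg]\big\|^2,\qquad
\psi_\pi(S)=\int_0^SQ_\pi,\qquad
\psi_\pi^*(q)=\sup_{S\ge0}\{Sq-\psi_\pi(S)\}.
\end{align*}
Thus $1-Q_\pi(S)$ is the Bayes risk at signal-to-noise ratio (SNR) $S$, and $Q_\pi$ is continuous and nondecreasing. The I-MMSE identity \cite{gsv} states that $2\,\mathbb I(\bt;\sqrt S\bt+\bg)=S-\psi_\pi(S)$. Equivalently, $\psi_\pi(S)$ is twice the relative entropy of $\sqrt S\bt+\bg$ with respect to $\bg$.

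\section{Exact Minimax Risk for Low-Rank Matrix Logistic Regression}
\subsection{Main Results}

\begin{theorem}\label{thm:matrix}
Let $n\to\infty$ with $rm_k/n\to\gamma_k\in(0,\infty)$ for $k=1,2$ and $r/\min\{m_1,m_2\}\to0$. Then
\begin{align*}
\varepsilon_n^*(\cB_r)\longrightarrow d^2(1-q_{\sigma d}),
\end{align*}
where $q_\rho$ is the unique solution in $[0,1]$ of
\begin{align}
q=Q(J_\rho(q)),\qquad Q(s)=\frac{(s^2-\gamma_1\gamma_2)_+^2}{s^2(s+\gamma_1)(s+\gamma_2)}.\label{fixed}
\end{align}
In particular, the limit is smaller than the trivial risk $d^2$ if and only if
\begin{align*}
\lim\frac{n}{r\sqrt{m_1m_2}}>\frac1{\mu(\sigma d)^2}.
\end{align*}
\end{theorem}

Theorem~\ref{thm:matrix} is an instance of a general reduction to denoising. Let $\cG$ be a closed subgroup of $O(D)$. For $\bB\ne\mathbf 0$, let $\pi_\bB$ be the uniform distribution on the $\cG$-orbit of $\bB/\norm\bB$. We call it an \emph{orbit prior}. Define
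\begin{align*}
q_n(\bB)=\text{the smallest maximizer over $[0,1]$ of }\ n\Psi_{\sigma\norm\bB}(q)-\psi^*_{\pi_\bB}(q),
\end{align*}
and put $\cE_n(\bB)=\norm\bB^2(1-q_n(\bB))$ and $\cE_n(\mathbf 0)=0$.

\begin{theorem}\label{thm:orbit}
For every $\eta\in(0,1)$ there are $\delta>0$ and $n_0$, depending only on $\eta,\sigma,d$, with the following property. Let $n\ge n_0$, and let $D$ and $\cG$ be arbitrary. Let $\cB$ be a $\cG$-invariant subset of the ball of radius $d$ that lies within distance $\delta$ of a union of at most $e^{\delta n}$ orbits.
\begin{enumerate}
\item[(a)] For each $\bB\in\cB$, every estimator that uses at most $(1-\eta)n$ samples has risk at least $\cE_n(\bB)-\eta$ somewhere on the orbit of $\bB$.
\item[(b)] Some estimator that uses at most $(1+\eta)n$ samples has risk at most $\cE_n(\bB)+\eta$ at every $\bB\in\cB$.
\end{enumerate}
\end{theorem}

The underlying information formula needs neither symmetry nor the logistic function. Let $p_0$ be a distribution on a finite set of labels. A \emph{link} with constant $\kappa$ is a function $L(y,z)>0$ such that each $\log L(y,\cdot)$ is smooth with bounded derivatives of all positive orders, and
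\begin{align*}
|\log L(y,0)|\le\kappa,\qquad|\partial_z\log L|\le\kappa,\qquad \E L(y,G)=1\quad(y\sim p_0).
\end{align*}
A sample $(\bx,y)$ with parameter $\bt$ has density $L(y,\bx^T\bt)$ with respect to $\cN(\mathbf 0,\bI)\otimes p_0$. Put $L_v(y,z)=\E L(y,z+\sqrt vG)$ and
\begin{align*}
\Psi(q)=2\,\E\big[(L_{1-q}\log L_{1-q})(y,\sqrt qG)\big],\qquad J=\Psi' .
\end{align*}
LR corresponds to uniform $p_0$ and $L(y,z)=2F_0((2y-1)\rho z)$ with $\rho=\sigma\norm\bB$. In that case we may take $\kappa=\rho$, and \eqref{Jder} below shows that $\Psi=\Psi_\rho$. Finally, define
\begin{align*}
\psi_{\pi,\bt}(S)=S-2\KL\Big(\cN(\sqrt S\bt,\bI)\,\Big\|\int\cN(\sqrt S\bt',\bI)\,\pi(d\bt')\Big).
\end{align*}
Its average over $\bt\sim\pi$ is $\psi_\pi(S)$.

\begin{theorem}\label{thm:prior}
Let $\bt\sim\pi$, where $\pi$ is any prior on the unit sphere of $\R^D$. Given $\bt$, draw $n$ independent samples from a link with constant $\kappa$. Then
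\begin{align*}
\frac2n\,\mathbb I\big(\bt;(\bx_i,y_i)_{i\le n}\big)=\Psi(1)-\E_{\bt}\max_{q\in[0,1]}\Big\{\Psi(q)-qJ(q)+\frac1n\psi_{\pi,\bt}(nJ(q))\Big\}+o(1).
\end{align*}
For fixed $\kappa$, the error tends to zero as $n\to\infty$, uniformly in $D$, $\pi$ and the link.
\end{theorem}

\subsection{Roadmap for Theorem \ref{thm:matrix}}
We first connect regression to denoising by the adaptive interpolation method of Barbier and Macris \cite{bm}, with paths chosen as in \cite{bkmmz}; see \cite{mourrat} for the related Hamilton--Jacobi viewpoint. The main point is that every error can be bounded, independently of $D$, by the fluctuations of a single log-likelihood ratio. These fluctuations are small for orbit priors. An arbitrary prior splits into boundedly many pieces on which they are small on average.

The resulting formula gives the Bayes risk when a weak Gaussian observation of $\bt$ is also available. We simulate that observation from a small batch of logistic samples. A mixture over a net of orbits, in the spirit of Yang and Barron \cite{yb}, then removes the need to know the orbit, and a second small batch sets the scale of the estimate. This proves Theorem~\ref{thm:orbit}.

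For matrices it remains to compute $Q_\pi$. We show that equal singular values and maximal norm are least favorable, and that \eqref{fixed} has only one solution.

\section{Proof of Main Results}
We begin with two facts about the functions above. Let $\ell_v=\partial_z\log L_v$, so that $|\ell_v|\le\kappa$. The heat equation for $L_v$ gives
\begin{align}
J(q)=\E[L_{1-q}\,\ell_{1-q}^2]\in[0,\kappa^2],\qquad J'(q)=\E[L_{1-q}\,(\partial_z\ell_{1-q})^2]\ge0,\label{Jder}
\end{align}
with all functions evaluated at $(y,\sqrt qG)$. Hence $\Psi$ is the maximum of its tangent lines. Also, $\psi_\pi(S)=\max_{q\in[0,1]}\{Sq-\psi^*_\pi(q)\}$ for $S\ge0$. Exchanging two maxima gives, for $S\ge-nJ(0)$,
\begin{align}
\max_{q\in[0,1]}\{n\Psi(q)+Sq-\psi_\pi^*(q)\}=\max_{q\in[0,1]}\{n\Psi(q)-nqJ(q)+\psi_\pi(S+nJ(q))\}.\label{dual}
\end{align}
By convexity of $\Psi$, a maximizer $\bar q$ of $n\Psi-\psi_\pi^*$ also maximizes $nJ(\bar q)q-\psi_\pi^*(q)$. For LR we have $J>0$, and therefore
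\begin{align}
q_n(\bB)=Q_{\pi_\bB}\big(nJ_{\sigma\norm\bB}(q_n(\bB))\big).\label{fp}
\end{align}

We now define the interpolating model. Under a reference measure with expectation $\E_0$, let $y_i\sim p_0$, let $\bx_i(\cdot)$ and $\bw(\cdot)$ be standard Brownian motions in $\R^D$, and let $V_i(\cdot)$ be scalar ones, all independent. For $p=(t,u,s)$ with nonnegative coordinates and $t+u\le1$, set
\begin{align*}
\Lambda_p(\bt)=e^{\bw(ns)^T\bt-ns/2}\prod_{i=1}^nL_{1-t-u}(y_i,z_i(\bt)),\qquad z_i(\bt)=\bx_i(t)^T\bt+V_i(u).
\end{align*}
This is a mean-one martingale in each coordinate of $p$. In the model at $p$ we draw $\bt^*\sim\pi$. The data are the labels and the paths up to times $t,u,ns$, and they have density $\Lambda_p(\bt^*)$. If $p\le p'$ coordinatewise, the model at $p$ is obtained from that at $p'$ by discarding data. Define
\begin{align*}
Z_p=\int\Lambda_p\,d\pi,\qquad h(p)=\frac2n\log Z_p,\qquad f(p)=\E h(p),\qquad a(p)=\E\big\|\E[\bt^*\mid\text{data}]\big\|^2 .
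\end{align*}
The function $a$ is nondecreasing in each coordinate. The model at $(1,0,s)$ is equivalent to $n$ regression samples together with a Gaussian observation of SNR $ns$. At the other end, $f(0,u,s)=\Psi(u)+\psi_\pi(ns)/n$. Put
\begin{align*}
\Delta=\sup_{p:\ s\le\kappa^2+3}\E|h(p)-f(p)|.
\end{align*}
Below, $C$ depends only on $\kappa$, and a subscript indicates further dependence. The proofs use four lemmas, which are proved in the Appendix. The first two give the free energy.

\begin{lemma}\label{lem:interp}
We have $\partial_sf=a$, and $f$ is $C$-Lipschitz. For $\eta\in(0,1/4)$, $n\ge1/\eta$ and $s\in[0,1]$,
\begin{align*}
\Big|f(1,0,s)-\max_{q\in[0,1]}\{\Psi(q)+sq-\psi_\pi^*(q)/n\}\Big|\le C\eta+C_\eta\big(\sqrt\Delta+n^{-1/2}\big).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:var}
For $s\le\kappa^2+3$ we have $\mathrm{Var}(h(p)\mid\bt^*)\le C/n$. For an orbit prior, $\Delta\le C/\sqrt n$.
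\end{lemma}

The next lemma solves the denoising problem for matrices. For fixed rank, the function $Q$ and its optimality are known \cite{bgn,gd,miolane}. We include a proof that allows the rank to grow.

\begin{lemma}\label{lem:rmt}
Assume the limits of Theorem~\ref{thm:matrix}, let $\cG=O(m_1)\times O(m_2)$, and fix $s>0$. Every sequence of nonzero $\bB\in\cB_r$ satisfies $\liminf Q_{\pi_\bB}(ns)\ge Q(s)$. If $\bB$ has $r$ equal nonzero singular values, then $Q_{\pi_\bB}(ns)\to Q(s)$.
\end{lemma}

\begin{lemma}\label{lem:scalar}
Equation \eqref{fixed} has exactly one solution $q_\rho$. It is continuous in $(\rho,\gamma_1,\gamma_2)$, and $\rho^2(1-q_\rho)$ is nondecreasing in $\rho$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:orbit}]
By rescaling, take $\sigma=1$. Write $\bB=\rho\bt$ with $\norm\bt=1$, and let $\mu=\mu(\rho)$. Let $a_n(s)=a(1,0,s)$ for the prior $\pi_\bB$. Lemmas~\ref{lem:interp} and~\ref{lem:var} apply with $\kappa=d$. Since $f(1,0,\cdot)$ is convex, its difference quotient on $[0,s]$ lies between $a_n(0)$ and $a_n(s)$. Hence, for $s\in(0,1]$,
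\begin{align}
a_n(s)\ge q_n(\bB)-\omega_n/s,\qquad a_n(0)\le q_n^{(s)}+\omega_n/s.\label{sandwich}
\end{align}
Here $q_n^{(s)}$ maximizes $n\Psi_\rho(q)+nsq-\psi^*_{\pi_\bB}(q)$, and $\omega_n\to0$ depends only on $d$.

(a) We may assume $\rho^2>\eta$. Put $n'=\lfloor(1-\eta)n\rfloor$ and $s=\eta\,\mu(\sqrt\eta)^2/2$. The objectives that define $q_n(\bB)$ and $q_{n'}^{(s)}$ differ by $(n-n')\Psi_\rho(q)-n'sq$. This is strictly increasing in $q$ because $J_\rho\ge\mu^2$, so $q_{n'}^{(s)}\le q_n(\bB)$. By \eqref{sandwich}, the Bayes risk on the orbit with $n'$ samples satisfies
\[
\rho^2(1-a_{n'}(0))\ge\cE_n(\bB)-d^2\omega_{n'}/s .
\]
This proves (a) for large $n$.

(b) We use a main batch of $n$ samples and two batches of $n_1=\lfloor\eta n/2\rfloor$ samples. Randomized estimators are allowed, since averaging over the randomization does not increase the risk. Let $\bnu=\E[(2y-1)\bX]=\mu\bt$. The map $\bB\mapsto\bnu$ is $\frac12$-Lipschitz because $F_0'\le\frac14$.

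\emph{Step 1: simulating a Gaussian observation.} From the first small batch form $\mathbf T=n_1^{-1/2}\sum(2y_i-1)\bX_i$. Its component along $\bt$ has mean $\sqrt{n_1}\mu$ and variance at most one. Its orthogonal component is standard Gaussian and independent of the first. We can thus write $\mathbf T=\sqrt{n_1}\bnu+\bg+\xi\bt$ with $\E\xi^2\le2$.

Add independent $\cN(\mathbf 0,M^2\bI)$ noise to $\mathbf T$. Deleting the term $\xi\bt$ now changes the law by at most $1/M$ in total variation. Rescale the result and join it to the origin by a Brownian bridge. Up to total variation $1/M$, this produces a Brownian motion with drift $\bnu$ on $[0,2S_0]$, where $2S_0=n_1/(1+M^2)$. We treat the path as exact and account for this error below.

\emph{Step 2: estimating the direction.} Let $\Pi$ be the uniform mixture of the uniform laws on the covering orbits. Let $\bmm_S$ be the posterior mean of $\bnu$ under $\Pi$, given the main batch and the path up to time $S$. Define $\bmm_S^\bB$ in the same way from the uniform law on the orbit of $\bB$. Let $P_\Pi$ and $P_\bB$ be the corresponding laws of the data.

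Some covering orbit contains a point within $\delta\le1$ of $\bB$, and the divergence per logistic sample between these two points is at most $\delta^2/8$. Convexity of relative entropy gives
\[
\KL(P_\bB\|P_\Pi)\le\delta n+n\delta^2/8+S_0\delta^2/4\le2\delta n .
\]
Given the main batch, the path has drift $\bmm_S^\bB$ under $P_\bB$ and drift $\bmm_S$ under $P_\Pi$, in its own filtration. Girsanov's theorem, used as in mismatched estimation \cite{verdu}, gives
\[
\frac12\int_0^{2S_0}\E_{P_\bB}\norm{\bmm_S-\bmm_S^\bB}^2\,dS\le2\delta n .
\]
Let $\bar\bmm$ be the average of $\bmm_S$ over $[S_0,2S_0]$. Jensen's inequality, the orthogonality property of $\bmm_S^\bB$ and \eqref{sandwich} give
\[
\E\norm{\bar\bmm-\bnu}^2\le\mu^2\big(1-a_n(\mu^2S_0/n)\big)+\frac{4\delta n}{S_0}\le\mu^2(1-q_n(\bB))+(\omega_n+4\delta)\frac n{S_0}.
\]
This bounds an average over the orbit. Since $\bar\bmm$ is $\cG$-equivariant, the bound also holds at $\bB$ itself.

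Let $\be$ be a unit vector parallel to $\bar\bmm$. Then $\mu^2(1-(\bt^T\be)^2)\le\norm{\bar\bmm-\bnu}^2$. Using $\rho/\mu\le d/\mu(d)$ and restoring the error of Step 1, we obtain
\begin{align}
\E\big[\norm\bB^2-\langle\bB,\be\rangle^2\big]\le\cE_n(\bB)+\frac{d^2}{\mu(d)^2}(\omega_n+4\delta)\frac n{S_0}+\frac{d^2}M .\label{direction}
\end{align}
This also holds trivially at $\bB=\mathbf 0$. Choose $M$, then $\delta$, then $n_0$, so that the last two terms total at most $\eta/2$.

\emph{Step 3: estimating the scale.} Given $\be$, let $b_1=\langle\bB,\be\rangle$ and $b_2=\norm{\bB-b_1\be}$. In the last batch, $z_i=\langle\bX_i,\be\rangle$ is standard Gaussian and $\bbP(y_i=1\mid z_i)=F_{b_2^2}(b_1z_i)$.

This function of $z_i$ determines $b_1$. It is constant exactly when $b_1=0$, and otherwise its direction of monotonicity gives the sign of $b_1$. Up to reflection, it is then the distribution function of $(\zeta+b_2G)/|b_1|$, with $\zeta$ standard logistic. The moment generating function of this variable is finite exactly on $(-|b_1|,|b_1|)$.

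The law of $(z_i,y_i)$ is continuous in Kolmogorov distance on the compact set $\{b_1^2+b_2^2\le d^2,\ b_2\ge0\}$. Let $(\hat b_1,\hat b_2)$ minimize the distance to the empirical law over this set. Compactness and the uniform Glivenko--Cantelli theorem give $\E(\hat b_1-b_1)^2\to0$, uniformly in $(b_1,b_2)$. The estimator $\widehat\bB=\hat b_1\be$ has loss $\norm\bB^2-b_1^2+(\hat b_1-b_1)^2$, so \eqref{direction} proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:matrix}]
Again take $\sigma=1$. An orbit of $O(m_1)\times O(m_2)$ in $\cB_r$ is determined by $r$ singular values. Thus $(1+2d/\delta)^r=e^{o(n)}$ orbits cover $\cB_r$ within distance $\delta$, and Theorem~\ref{thm:orbit} applies.

Take any sequence $\bB\in\cB_r$, and pass to a subsequence on which $\norm\bB\to\rho$. If $\rho=0$, then $\cE_n(\bB)\to0$. Otherwise we may also assume $q_n(\bB)\to\tilde q$. Since $Q_\pi$ is monotone and $Q$ is continuous, \eqref{fp} and Lemma~\ref{lem:rmt} give $\tilde q\ge Q(J_\rho(\tilde q))$. By the intermediate value theorem, \eqref{fixed} has a solution in $[0,\tilde q]$. Lemma~\ref{lem:scalar} then gives
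\[
\lim\cE_n(\bB)\le\rho^2(1-q_\rho)\le d^2(1-q_d).
\]
For matrices of norm $d$ with $r$ equal singular values, $\tilde q$ solves \eqref{fixed}, so equality holds. Hence $\sup_{\cB_r}\cE_n\to d^2(1-q_d)$.

Now apply Theorem~\ref{thm:orbit} with $\lceil n/(1-\eta)\rceil$ and $\lfloor n/(1+\eta)\rfloor$ in place of $n$. This multiplies $\gamma_1,\gamma_2$ by $1\mp\eta$. Let $\eta\to0$ and use the continuity in Lemma~\ref{lem:scalar}. Finally, $q_d=0$ exactly when $J_d(0)^2\le\gamma_1\gamma_2$, which gives the threshold.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:prior}]
The left side equals $\Psi(1)-f(1,0,0)$. For $p\le p'$ we have $\E[Z_p/Z_{p'}]=1$, so the negative part of $h(p')-h(p)$ has mean at most $2/n$. For every prior, it follows that
\begin{align}
\E|h(p')-h(p)|\le C\norm{p'-p}+4/n.\label{equi}
\end{align}
Put $b_p(\bt)=\E[h(p)\mid\bt^*=\bt]$. Since $\E[1/Z_p]=1$, we likewise have $\E(b_p)_-\le2/n$. Nonnegativity of relative entropy gives $b_p\le s+\Psi(t+u)$.

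Fix $\beta\in(0,1)$, and consider the finite grid of points $p$ with coordinates in $\beta\mathbb Z$ and $s\le\kappa^2+3$. Partition the sphere according to the values of $(b_p)_+$ on the grid, rounded down to multiples of $\beta$. There are at most $C_\beta$ cells. Denote their masses by $w_j$, their rounded values by $c_{j,p}$, and their conditional priors by $\pi_j$. A subscript $j$ refers to the model with prior $\pi_j$.

If $j$ is the cell of $\bt^*$, then $Z_{j,p}/Z_p=\bbP(j\mid\text{data})/w_j$. Hence $\E|h_j(p)-h(p)|\le4(\log C_\beta)/n$. At a grid point,
\[
\E_j|h_j(p)-c_{j,p}|\le\beta+\xi_{j,p},\qquad\xi_{j,p}=\E_j\big[|h_j(p)-h(p)|+|h(p)-b_p|+(b_p)_-\big].
\]
By Lemma~\ref{lem:var}, $\sum_jw_j\sum_p\xi_{j,p}\le C_\beta/\sqrt n$. Applying \eqref{equi} to each $\pi_j$ now gives
\[
\sum_jw_j\Delta_j\le C\beta+C_\beta/\sqrt n .
\]

Gaussian integration by parts gives $\psi_{\pi,\bt}'=\E[2\bt^T\bmm-\norm\bmm^2\mid\bt]\in[-3,1]$, where $\bmm$ is the posterior mean in the denoising problem. Moreover, $b_{(0,0,s)}(\bt)=\Psi(0)+\psi_{\pi,\bt}(ns)/n$. The bounds on the grid therefore imply
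\[
\E\sup_{s\le\kappa^2}\frac1n\big|\psi_{\pi,\bt^*}(ns)-\psi_{\pi_j}(ns)\big|\le C\beta+C_\beta/\sqrt n .
\]
Apply Lemma~\ref{lem:interp} and \eqref{dual} to each $\pi_j$, and average over $j$. The total error in the claimed formula is at most $C\eta+C_\eta\sqrt\beta+C_{\eta,\beta}\,n^{-1/4}$. Let $n\to\infty$, then $\beta\to0$, then $\eta\to0$.
\end{IEEEproof}

\section{Discussion and Conclusion}
Theorem~\ref{thm:matrix} shows that two different sample sizes govern low-rank LR. Learning begins at $r\sqrt{m_1m_2}/\mu(\sigma d)^2$, which involves the geometric mean of the dimensions. The factor $\mu^{-2}$ behaves like $4/(\sigma d)^2$ for weak signals and decreases to $\pi/2$ for strong ones. The degrees of freedom govern the risk far above the threshold: as $\gamma_1,\gamma_2\to0$, \eqref{fixed} gives
\[
d^2(1-q_{\sigma d})\sim\frac{\gamma_1+\gamma_2}{\sigma^2\,\E F_0'(\sigma dG)} .
\]
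This supplies the constant in the scaling $r(m_1+m_2)/n$ of \cite{taki21}. That paper uses matrices of rank exactly $r$ in an open ball. The limit is the same for that class, because the least favorable matrices have rank $r$ and $q_\rho$ is continuous.

Theorem~\ref{thm:orbit} also applies to matrices whose rank is proportional to their dimensions, and to tensors in $\R^{m_1\times\dots\times m_K}$. Under $O(m_1)\times\dots\times O(m_K)$, the orbit of a tensor of Tucker rank $(r_1,\dots,r_K)$ is determined by its core. The theorem therefore covers every invariant class of such tensors when $r_1\cdots r_K=o(n)$, including those of CP rank at most $r$ when $r^K=o(n)$. For rank one the answer is explicit.

\begin{theorem}\label{thm:tensor}
Fix $K\ge2$ and let $\cB$ be the set of tensors of rank at most one and norm at most $d$. Let $m\to\infty$ with $m_k/m\to\gamma_k\in(0,\infty)$ and $n/m\to\alpha\in(0,\infty)$. Let $q_\rho(\alpha)$ be the least value of $u_1\cdots u_K$ among the maximizers over $[0,1)^K$ of
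\begin{align}
\alpha\Psi_\rho(u_1\cdots u_K)+\sum_{k=1}^K\gamma_k\big(u_k+\log(1-u_k)\big).\label{tensorpot}
\end{align}
The function $\cR(\alpha)=\sigma^{-2}\sup_{0<\rho\le\sigma d}\rho^2(1-q_\rho(\alpha))$ is nonincreasing, and $\varepsilon_n^*(\cB)\to\cR(\alpha)$ at each of its continuity points.
\end{theorem}

For $K\ge3$, the overlap $q_\rho(\alpha)$ leaves zero by a jump. Indeed, \eqref{tensorpot} is nonnegative at a maximizer. With $q=u_1\cdots u_K$, this gives $\alpha\rho^2q\ge\frac12\sum\gamma_ku_k^2\ge\frac K2(q^2\prod\gamma_k)^{1/K}$, which excludes small positive $q$.

Our results assume isotropic Gaussian covariates, no intercept and a bounded signal strength. The estimator in Theorem~\ref{thm:orbit} uses posterior means, and we do not claim that it can be computed in polynomial time.

\section{Appendix}
\begin{IEEEproof}[Proof of Lemma \ref{lem:interp}]
In this proof $\langle\cdot\rangle$ denotes the average over independent posterior samples $\bt,\bt'$. Put $\ell_i(\bt)=\ell_{1-t-u}(y_i,z_i(\bt))$ and
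\[
U=\bt^T\bt',\qquad U'=\frac1n\sum_i\ell_i(\bt)\ell_i(\bt'),\qquad e(p)=\E\langle|U-a(p)|\rangle .
\]
We have $f=\frac2n\E_0[Z_p\log Z_p]$, and $Z_p$ is a martingale in each coordinate. It\^o's formula gives
\[
\partial_sf=\E\langle U\rangle=a,\qquad\partial_uf=\E\langle U'\rangle,\qquad\partial_tf=\E\langle UU'\rangle .
\]
Since $|U'|\le\kappa^2$, the function $f$ is $C$-Lipschitz, and
\begin{align}
|\partial_tf-a\,\partial_uf|\le\kappa^2e.\label{HJ}
\end{align}

\emph{Step 1: overlap concentration.} We claim that for all $t,u$,
\begin{align}
\int_\eta^{\kappa^2+2}e(t,u,s)\,ds\le C_\eta\big(\sqrt\Delta+n^{-1/2}\big).\label{overlap}
\end{align}
We may assume $\Delta\le1$. As $h$ depends on $\bw$ only through $\bw(ns)$, we may realize $\bw(ns)=ns\bt^*+\sqrt{ns}\,\bg$ and regard $h$ as a smooth random function of $s$. Put
\[
N=\frac{\bw(ns)^T\bt-ns}{\sqrt{ns}},\qquad A=\bt^T\bt^*+\frac N{\sqrt{ns}} .
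\]
Given the data, $\bt^*$ is distributed as one more posterior sample. Under $\E\langle\cdot\rangle$, it follows that $N$ is standard Gaussian and that $\bt^T\bt^*$ has the law of $U$. Differentiating in $s$ gives
\[
h'=\langle A\rangle,\qquad h''=\frac n2\big\langle(A-\langle A\rangle)^2\big\rangle-\frac1{2s}\Big\langle1-\bt^T\bt^*+\frac N{\sqrt{ns}}\Big\rangle .
\]
For $s\ge\eta\ge1/n$, the last term has mean absolute value at most $1/\eta$. Also $\E h'=a\in[0,1]$. Integrating over $[\eta,\kappa^2+3]$ therefore yields
\[
\int\E\big\langle(A-\langle A\rangle)^2\big\rangle\,ds\le C_\eta/n,\qquad\int\E|h''|\,ds\le C_\eta .
\]
For $\delta\in(0,1]$, $h'(s)$ differs from $(h(s+\delta)-h(s))/\delta$ by at most $\int_s^{s+\delta}|h''|$. Hence
\[
\int_\eta^{\kappa^2+2}\E|h'-a|\,ds\le C\Delta/\delta+C_\eta\delta .
\]
Optimize over $\delta$ and use $e\le(ns)^{-1/2}+\E\langle|A-\langle A\rangle|\rangle+\E|h'-a|$. This proves \eqref{overlap}.

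\emph{Step 2: interpolation.} Fix $s_0\in[0,1]$ and a nondecreasing $C^1$ function $\varphi:[0,1]\to[0,\kappa^2]$. For $0\le\tau\le T=1-3\eta$, put $t=T-\tau$ and solve
\[
\frac{du}{d\tau}=a(t,u,s),\qquad\frac{ds}{d\tau}=\varphi(a(t,u,s)),
\]
starting in the square $[\eta,2\eta]\times[s_0+\eta,s_0+2\eta]$. Along each solution, $u\ge\eta$, $t+u\le1-\eta$ and $\eta\le s\le\kappa^2+2$. In this region, differentiation under the Gaussian integral shows that $a$, $\partial_ua$ and $\partial_sa$ are continuous. The flow is therefore well defined and injective.

The divergence of the vector field is $\partial_ua+\varphi'(a)\partial_sa\ge0$, so the flow has Jacobian at least one. By a change of variables and \eqref{overlap}, the average of $\int_0^Te\,d\tau$ over starting points is at most $C_\eta(\sqrt\Delta+n^{-1/2})$. Choose a starting point that satisfies this bound. Write $a_\tau$ for $a$ along its path, and set $a_\tau=0$ on $(T,1]$.

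By \eqref{HJ}, $df/d\tau$ differs from $a_\tau\varphi(a_\tau)$ by at most $\kappa^2e$. We integrate and use the Lipschitz property at both endpoints. Up to the error allowed in the lemma, $f(1,0,s_0)$ equals
\[
\Psi\Big(\int_0^1a_\tau\,d\tau\Big)+\frac1n\psi_\pi\Big(ns_0+n\int_0^1\varphi(a_\tau)\,d\tau\Big)-\int_0^1a_\tau\varphi(a_\tau)\,d\tau .
\]
Put $\Phi(q)=\Psi(q)-qJ(q)+\psi_\pi(ns_0+nJ(q))/n$. For the constant choice $\varphi\equiv J(q)$, convexity of $\Psi$ shows that the display is at least $\Phi(q)$. For $\varphi=J$, Jensen's inequality shows that it is at most $\int_0^1\Phi(a_\tau)\,d\tau\le\max\Phi$. The lemma follows from \eqref{dual}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:var}]
Given $\bt^*$, the blocks $(y_i,\bx_i(t),V_i(u))$ and the vector $\bg$ above are independent. We bound each of their contributions to the Efron--Stein inequality. Since $\norm{\nabla_\bg h}^2\le4s/n$, the Gaussian Poincar\'e inequality bounds the contribution of $\bg$ by $C/n$.

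Deleting block $i$ changes $h$ by $\frac2n\log\langle L_{1-t-u}(y_i,z_i(\bt))\rangle_{-i}$, where $\langle\cdot\rangle_{-i}$ is the posterior without that block. We have $|\log L_v(y,z)|\le C+\kappa|z|$. By Jensen's inequality and the bound $(\log x)^2\le2x$ for $x\ge1$, the squared change is at most $Cn^{-2}\langle e^{\kappa|z_i(\bt)|}\rangle_{-i}$.

Block $i$ has density at most $Ce^{\kappa|z_i(\bt^*)|}$ with respect to the reference measure, under which every $z_i(\bt)$ is $\cN(0,t+u)$. By Cauchy--Schwarz, the expected squared change is at most $C/n^2$. Summing over $i$ proves the variance bound.

For an orbit prior, rotating the data shows that $\E[h\mid\bt^*]$ does not depend on $\bt^*$. Hence $\Delta\le C/\sqrt n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:rmt}]
Steps 1 and 2 follow the resolvent method of \cite{bgn}, and Step 3 is an area argument of the kind used in \cite{dm}.

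Let $N=n/r$, so that $m_k/N\to\gamma_k$ and $r=o(N)$. Dividing the observation by $\sqrt N$ gives $\bA+\bZ$. Here $\bZ$ has i.i.d.\ $\cN(0,1/N)$ entries, and $\bA=\bU\diag(\lambda_1,\dots,\lambda_r)\bV^T$ with $\lambda_1\ge\dots\ge\lambda_r\ge0$ and $\sum\lambda_l^2=rs$. Put $s_c=\sqrt{\gamma_1\gamma_2}$ and $\chi(\tau)=\tau Q(\tau)$. For $\tau>s_c$,
\begin{align}
\chi(\tau)=\tau-\gamma_1-\gamma_2+\frac{\gamma_1\gamma_2}\tau+(\gamma_1-\gamma_2)\Big(\frac{\gamma_1}{\tau+\gamma_1}-\frac{\gamma_2}{\tau+\gamma_2}\Big).\label{chi}
\end{align}
In the second derivative, the term from $\gamma_1\gamma_2/\tau$ exceeds the only negative term. Since $\chi$ is $C^1$ and vanishes on $[0,s_c]$, it is convex, and strictly so beyond $s_c$. For $\tau>s_c$ we also have $Q=u_1u_2$, where
\[
u_k(\tau)=\frac{\tau^2-\gamma_1\gamma_2}{\tau(\tau+\gamma_k)} .
\]

\emph{Step 1: the resolvent.} Write $\bZ^\circ=\left(\begin{smallmatrix}\mathbf 0&\bZ\\\bZ^T&\mathbf 0\end{smallmatrix}\right)$, define $\bA^\circ$ likewise, and let $\bR(x)=(x\bI-\bZ^\circ)^{-1}$. We use two classical facts \cite{bs}. First, $\norm\bZ_{\rm op}\to x_+=\sqrt{\gamma_1}+\sqrt{\gamma_2}$ in probability. Second, by the Marchenko--Pastur law, the normalized traces of the two diagonal blocks of $\bR(x)$ converge for $x>x_+$ to $g_k(x)=x/(\tau+\gamma_k)$. Here $\tau=\tau(x)>s_c$ solves
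\[
x^2=(\tau+\gamma_1)(\tau+\gamma_2)/\tau .
\]
In particular, $g_1g_2=1/\tau$.

Let $\bC(x)$ be the compression of $\bR(x)$ to $\mathrm{col}(\bU)\oplus\mathrm{col}(\bV)$. For every $\eta>0$, uniformly in $x\ge x_++\eta$ and in operator norm,
\begin{align}
\bC=\diag(g_1\bI,g_2\bI)+o_P(1)/x,\qquad\bC'=\diag(g_1'\bI,g_2'\bI)+o_P(1)/x^2.\label{iso}
\end{align}
To see this, rotate $\bZ$ on both sides by independent Haar elements of $SO(m_1)$ and $SO(m_2)$, which preserves its law. Given $\bZ$ of bounded norm, a bilinear form of a fixed power of the rotated $\bZ^\circ$ in unit vectors is $O(1)$-Lipschitz in the rotations. It deviates from its mean by $\epsilon$ with probability at most $2e^{-cN\epsilon^2}$ \cite{meckes}. Taking the mean replaces each diagonal block by its normalized trace times $\bI$, and each off-diagonal block by zero. A net of size $e^{O(r)}=e^{o(N)}$ gives convergence in operator norm for each power, and the Neumann series gives \eqref{iso}. On the same range, $xg_k$ and $-x^2g_k'$ are bounded above and below by positive constants.

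\emph{Step 2: an estimator.} Let $(x_l,\hat\bu_l,\hat\bv_l)$ be the singular triples of $\bA+\bZ$, in decreasing order. The number of $x_l$ above $x$ equals the number of eigenvalues of $\bR^{1/2}\bA^\circ\bR^{1/2}$ above one. By \eqref{iso} and the min-max principle, the positive eigenvalues of this matrix are $(1+o_P(1))\lambda_l/\sqrt{\tau(x)}$. Thus $\tau(x_l)=(1+o_P(1))\lambda_l^2$, uniformly over those $l$ with $\lambda_l^2\ge s_c+\eta$.

For such $l$, the vector $\mathbf y=(\hat\bu_l,\hat\bv_l)$ satisfies $\mathbf y=\bR(x_l)\bA^\circ\mathbf y$. Pair this identity with each half of $\bA^\circ\mathbf y$, and also take its squared norm. Up to factors $1+o_P(1)$, \eqref{iso} gives
\[
\hat\bu_l^T\bA\hat\bv_l=g_1\norm{\bA\hat\bv_l}^2=g_2\norm{\bA^T\hat\bu_l}^2,\qquad2=-g_1'\norm{\bA\hat\bv_l}^2-g_2'\norm{\bA^T\hat\bu_l}^2 .
\]
We solve these equations, using $-2/(\log g_1g_2)'=2\tau/\tau'=\sqrt{\chi(\tau)}$. To the same accuracy,
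\begin{align}
\hat\bu_l^T\bA\hat\bv_l=\sqrt{\chi(\lambda_l^2)},\qquad\norm{\bA^T\hat\bu_l}^2=\lambda_l^2u_1(\lambda_l^2),\qquad\norm{\bA\hat\bv_l}^2=\lambda_l^2u_2(\lambda_l^2).\label{bbp}
\end{align}
The $\lambda_l$ are known under an orbit prior, so we may use $\widehat\bA=\sum\sqrt{\chi(\lambda_l^2)}\,\hat\bu_l\hat\bv_l^T$, summed over these $l$. Since $\norm{\widehat\bA}\le\norm\bA$, bounded convergence and convexity of $\chi$ give
\[
sQ_{\pi_\bB}(ns)\ge\frac1r\E\big[2\langle\widehat\bA,\bA\rangle-\norm{\widehat\bA}^2\big]\ge\chi(s)-\chi(s_c+\eta)-o(1).
\]
Letting $\eta\to0$ proves the first assertion.

\emph{Step 3: equal singular values.} Now $\lambda_l^2=s$, and we take $s>s_c$. Let $\widehat\bU,\widehat\bV$ collect the top $r$ singular vectors, and fix $0<u_k'<u_k(s)$. By \eqref{bbp}, the event
\[
\mathcal A=\big\{\norm{\widehat\bU^T\bU}^2\ge ru_1',\ \norm{\widehat\bV^T\bV}^2\ge ru_2'\big\}
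\]
has probability tending to one.

Consider instead the law under which the signal is independent of the observation. Given the earlier columns of $\bU$, the variable $\zeta_l=\norm{\widehat\bU^T\bu_l}^2$ is stochastically dominated by a $\mathrm{Beta}(r/2,b)$ variable with $b=(m_1-2r)/2$. The conditional mean of $(1-\zeta_l)^{1-b}$ is therefore at most
\[
\frac{\Gamma(b+r/2)}{\Gamma(b)\Gamma(1+r/2)}=e^{o(N)} .
\]
On $\mathcal A$ we have $\prod_l(1-\zeta_l)\le(1-u_1')^r$. The same reasoning applies independently to $\bV$. By Markov's inequality, $\mathcal A$ has probability at most $\exp\{\frac n2\sum_k\gamma_k\log(1-u_k')+o(n)\}$ under this law. Apply the data processing inequality to the indicator of $\mathcal A$, use I-MMSE, and let $u_k'\uparrow u_k(s)$. This gives
\[
\liminf\int_0^s\big(1-Q_{\pi_\bB}(n\tau)\big)\,d\tau\ge-\sum_k\gamma_k\log(1-u_k(s)).
\]

Direct substitution shows that $su_{3-k}=\gamma_ku_k/(1-u_k)$. It follows by differentiation that $\int_0^sQ=su_1u_2+\sum_k\gamma_k(u_k+\log(1-u_k))$, as both sides vanish at $s_c$. Hence
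\[
\limsup\int_0^s\big(Q_{\pi_\bB}(n\tau)-Q(\tau)\big)\,d\tau\le s(1-u_1u_2)-\gamma_1u_1-\gamma_2u_2 .
\]
The right side tends to zero as $s\to\infty$, because $s(1-u_k)\to\gamma_k$. By Step 2, the negative part of the integrand tends to zero. So $Q_{\pi_\bB}(n\,\cdot)\to Q$ in $L^1$ on bounded intervals. Monotonicity and the continuity of $Q$ give pointwise convergence.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:scalar}]
The logistic link is log-concave in $z$, so its Gaussian smoothing satisfies $-1/v\le\partial_z\ell_v\le0$. Since $\sum_yL_v(y,z)$ is constant, $J=-\E[L_{1-q}\,\partial_z\ell_{1-q}]$. With \eqref{Jder}, this gives $J'\le J/(1-q)$. Hence $(1-q)J_\rho(q)$ is nonincreasing in $q$.

By \eqref{chi}, $s-\chi(s)$ is positive and concave, and strictly concave beyond $s_c$. It is therefore strictly increasing. A solution of \eqref{fixed} exists by continuity, and with $s=J_\rho(q)$ it satisfies
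\begin{align}
s-\chi(s)=(1-q)J_\rho(q).\label{balance}
\end{align}
A larger solution would have a larger $s$. It would increase the left side without increasing the right side, which is impossible. So the solution is unique, and its continuity follows by compactness.

We next show that the even function $I_v$ in \eqref{J} is nonincreasing on $(0,\infty)$. The density $\phi=F_v'$ is log-concave. It is also a scale mixture of centered Gaussians, because the logistic density is one \cite{am}. Hence $k(z)=-\phi'(z)/\phi(z)$ is positive and nondecreasing on $(0,\infty)$, while $k(z)/z$ is nonincreasing. Fix $z>0$, put $k=k(z)$ and $x=\sqrt{kz}$, and let $M=e^{x^2/2}\int_x^\infty e^{-w^2/2}\,dw$. The two monotonicity properties give
\[
A:=\frac1{\phi(z)}\int_0^z\phi\le z\,\frac{e^{x^2}-1}{x^2},\qquad B:=\frac1{\phi(z)}\int_z^\infty\phi\ge\frac{zM}x .
\]
We have $(\log I_v)'(z)=-2k+2A/(B(2A+B))$, which is nonpositive if $2kB+kB^2/A\ge1$. The Mills ratio satisfies $xM\le1$ and $M^2+xM\ge1$ \cite{birnbaum}. Using $c/(e^c-1)\ge1-c/2$, we conclude that
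\[
2kB+kB^2/A\ge2xM+M^2(1-x^2/2)\ge M^2+xM\ge1 .
\]

Finally, put $H(w,v)=v\,\E I_v(\sqrt wG)$. The right side of \eqref{balance} is $H(w,v)$ at $w=\rho^2q$ and $v=\rho^2(1-q)$. We have shown that $H$ is nonincreasing in $w$, both for fixed $v$ and for fixed $w+v$. Suppose that $\rho'>\rho$ and that the corresponding solutions have $v'<v$. Then $q_{\rho'}>q_\rho$, so \eqref{fixed} and \eqref{balance} give $H(w',v')>H(w,v)$. But $w'>w+v-v'$, so
\[
H(w',v')\le H(w+v-v',v')\le H(w,v).
\]
This contradiction proves that $\rho^2(1-q_\rho)$ is nondecreasing.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tensor}]
Let $\psi_K$ be the function $\psi_\pi$ for the tensor product of $K$ independent uniform unit vectors. We first show that, locally uniformly in $S\ge0$,
\begin{align}
\frac1m\psi_K(mS)\to\max_{u\in[0,1)^K}\Big\{Su_1\cdots u_K+\sum_k\gamma_k\big(u_k+\log(1-u_k)\big)\Big\}.\label{tensorden}
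\end{align}
Formulas of this type are known \cite{bmm,cmx}. We derive this one from Lemma~\ref{lem:interp}, adding one factor at a time as in \cite{bmm}. The induction starts from the scalar $1$, for which $\psi_0(S)=S$.

For a random vector $\bxi$ with sub-Gaussian tails, let $\psi_{\bxi}(S)$ be twice the relative entropy of $\sqrt S\bxi+\bg$ with respect to $\bg$. Along $\bxi_\tau=\bxi+\tau(\bxi'-\bxi)$, Gaussian integration by parts shows that the $\tau$-derivative is $2S$ times the expected inner product of the posterior means of $\bxi_\tau$ and $\bxi'-\bxi$. Thus
\begin{align}
|\psi_{\bxi}(S)-\psi_{\bxi'}(S)|\le2S\max\{\norm{\bxi}_{L^2},\norm{\bxi'}_{L^2}\}\,\norm{\bxi-\bxi'}_{L^2}.\label{lip}
\end{align}

Write the last factor as $\bg/\norm\bg$, and replace it by the vector with entries $\bar g_i/\sqrt{m_K}$, where $\bar g_i$ is $g_i$ clipped to $[-T,T]$. By \eqref{lip}, the change in $\psi_K(mS)/m$ vanishes as $m\to\infty$ and then $T\to\infty$. Put $\lambda=mS/m_K$. The $m_K$ slices of the observation are now samples from the link
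\[
L(z)=\E\exp\big(\sqrt\lambda\,\bar g_1z-\lambda\bar g_1^2/2\big),
\]
which has a single label. Their parameter is the product of the first $K-1$ factors, and it has an orbit prior. For this link $\Psi(q)=\psi_{\bar g_1}(\lambda q)$. As $T\to\infty$, \eqref{lip} shows that $\Psi$ converges uniformly to
\[
\lambda q-\log(1+\lambda q)=\max_{u\in[0,1)}\{\lambda qu+u+\log(1-u)\}.
\]
Apply Lemmas~\ref{lem:interp} and~\ref{lem:var} with $m_K$ samples, and maximize over $q$ first. We obtain
\[
\psi_K(mS)=\max_{u\in[0,1)}\big\{\psi_{K-1}(mSu)+m_K(u+\log(1-u))\big\}+o(m).
\]
All these functions are Lipschitz in the SNR, so \eqref{tensorden} follows by induction.

Now take a sequence $\bB\in\cB$ with $\sigma\norm\bB\to\rho>0$ and $q_n(\bB)\to\tilde q$. By \eqref{dual} and \eqref{tensorden}, for $S$ near zero,
\[
\frac1m\max_q\big\{n\Psi_{\sigma\norm\bB}(q)+mSq-\psi_K^*(q)\big\}
\]
converges to the maximum of \eqref{tensorpot} with $Su_1\cdots u_K$ added. Hence $\tilde q$ is a subgradient of this convex limit at $S=0$. It therefore lies between the least and greatest values of $u_1\cdots u_K$ among the maximizers of \eqref{tensorpot}.

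Since $\Psi_\rho$ is strictly increasing, the greatest such value is at most $q_\rho(\alpha')$ for every $\alpha'>\alpha$. So $\cR$ is nonincreasing, and all limit points of $\sup_\cB\cE_n$ lie in $[\cR(\alpha'),\cR(\alpha)]$. The orbits in $\cB$ are indexed by the norm alone, so Theorem~\ref{thm:orbit} applies. Using it with $n/(1\pm\eta)$ in place of $n$ and letting $\eta\to0$ completes the proof.
\end{IEEEproof}

\end{document}
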